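\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\hy}{\hat y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}

\title{Local Exact Controllability and Receding Horizon Stabilization\\ of 2D Navier--Stokes Flows to Weak Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the two-dimensional Navier--Stokes equations with Dirichlet conditions in a smooth bounded domain are locally exactly controllable to every weak solution in the energy class, in any time and from any open subset. The reference flow need not be bounded. Suppose that the viscosity is one, and that the $L^2$-norm of the reference and the root mean square in time of its $H^1$-norm are at most $R\ge2$. Then the control cost in time $T\le1$ is at most $\exp(C(T^{-1}+R^4\log^2R))$. The order $T^{-1}$ is already optimal for the Stokes system. If the bounds hold on all unit time intervals, receding horizon control with $O(R^8\log^4R)$ indicator actuators in a prescribed rectangle and a sufficiently long horizon is locally exponentially stabilizing and suboptimal. The proofs rest on a new Carleman estimate for the no-slip Stokes system with scale-critical lower-order terms. In three dimensions, the method gives the linear observability inequality for references in the critical class $L^\infty(L^3)\cap L^2(W^{1,3})$.
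\end{abstract}

\noindent\textbf{Keywords:} Navier--Stokes equations, weak solutions, exact controllability, Carleman estimates, receding horizon control, finite-dimensional control

\noindent\textbf{MSC Classification:} 93B05, 93B07, 93C20, 35Q30, 93D15

\section{Introduction}

Let $\Omega\subset\R^2$ be a bounded connected domain with smooth boundary, and let $\omega\subset\Omega$ be a nonempty open rectangle. We consider the controlled system
\begin{equation}\label{eq:ns}
\begin{aligned}
&\partial_ty-\Delta y+(y\cdot\nabla)y+\nabla\pi=\hat f+1_\omega k,\qquad \diver y=0\quad\text{in }(0,\infty)\times\Omega,\\
&y=\hat h\ \text{ on }(0,\infty)\times\partial\Omega,\qquad y(0)=y_0.
\end{aligned}
\end{equation}
A general viscosity $\nu$ is reduced to one by the substitution $y(t)\mapsto\nu^{-1}y(t/\nu)$. The target is a reference trajectory $\hy$ that solves \eqref{eq:ns} with $k=0$ and another initial state $\hy_0$. We want either to reach $\hy$ in finite time with an $L^2$ control $k$, or to approach it exponentially with
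\[
k(t,x)=\sum_{i=1}^Nu_i(t)\Phi_i(x),
\]
where the $\Phi_i$ are fixed indicator actuators in $\omega$.

For the second goal we use receding horizon control (RHC) without terminal conditions. The performance index for the initial time $s$ and the initial deviation $\bar v=y(s)-\hy(s)$ is
\begin{equation}\label{eq:J}
J_T(u;s,\bar v)=\int_s^{s+T}\ell(t)\,dt,\qquad \ell=\tfrac12\|y-\hy\|_{L^2(\Omega)}^2+\tfrac\beta2|u|^2,\qquad\beta>0.
\end{equation}

\medskip\noindent\textbf{Algorithm 1} (RHC$(\delta,T)$)\textbf{.} For $i=0,1,2,\dots$, choose a minimizer of $J_T(\cdot\,;i\delta,y(i\delta)-\hy(i\delta))$ and apply it on $[i\delta,(i+1)\delta)$. The resulting control is denoted by $u_{rh}$.
\medskip

Azmi, Frei and Sauer \cite{AFS} proved that this algorithm is locally stabilizing in $L^2$ when $N$ and $T$ are large. Their perturbations are weak solutions, but their reference is more regular: it is bounded in space and time, with further conditions on $\partial_t\hy$ and $\nabla\hy$. The boundedness is inherited from controllability theory, and weak solutions do not have it. For example, every solenoidal $H^1_0$ field is a steady weak solution for some force in $H^{-1}$, and it may be unbounded on every open set. We ask whether the energy bound
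\begin{equation}\label{EA}\tag{EA}
\operatorname*{ess\,sup}_{t>0}\|\hy(t)\|_{L^2}\le R,\qquad \sup_{s\ge0}\int_s^{s+1}\|\hy(t)\|_{H^1}^2\,dt\le R^2,\qquad R\ge2,
\end{equation}
is enough. Here $R$ plays the role of a Reynolds number. For $\hat h=0$, every weak solution whose force is bounded in $L^2((s,s+1);H^{-1})$ uniformly in $s$ satisfies \eqref{EA} for some $R$.

\medskip\noindent\textbf{Theoretical result.} System \eqref{eq:ns} is locally exactly controllable to every weak solution in $L^\infty(L^2)\cap L^2(H^1)$. Under \eqref{EA}, Algorithm 1 is locally exponentially stabilizing and suboptimal if $N\ge CR^8\log^4R$ and $T$ is large.

\subsection{Related Work}

Local exact controllability to trajectories with no-slip walls goes back to Imanuvilov \cite{Ima}. The version in \cite{FGIP} assumes $\hy\in L^\infty$ and an integrability condition on $\partial_t\hy$. The latter was removed afterwards, see \cite{IPY,Puel}, but to our knowledge the boundedness was not. A locally bounded drift is also assumed in the unique continuation theorem of Fabre and Lebeau \cite{FL}. For scalar parabolic equations, unique continuation with scale-critical drifts was proved by Koch and Tataru \cite{KT} with $L^p$ Carleman estimates and Wolff's lemma. That theory does not include a pressure. Global controllability with no-slip walls is the subject of the recent preprint \cite{Glob}, which we do not use.

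Chaves-Silva and Lebeau \cite{CL} obtained the cost $e^{C/T}$ for the Stokes system from a spectral inequality. A quantitative observability inequality at steady states appears in \cite{XXZ}. For time-dependent references, the weights of \cite{FGIP} behave like $t^{-4}(T-t)^{-4}$ and do not give the order $e^{C/T}$.

Finite-dimensional stabilization to bounded nonstationary flows is due to Barbu, Rodrigues and Shirikyan \cite{BRS}. It was combined with RHC in \cite{Azmi,AFS}. In these works the number of actuators is governed by the cost of null controls. For scalar equations the same argument gives a number that is exponential in the coefficients, and a polynomial bound was conjectured; see \cite{KR} and \cite[Section 3.4]{PR}. A polynomial bound for actuators spread through the domain is proved in \cite{KuR}.

\subsection{Contributions}

\begin{itemize}
\item We prove an observability inequality for the Oseen system and its adjoint with coefficients in the energy class, which is critical for the two-dimensional scaling (Theorem~\ref{th:obs}). For fixed $R$ its constant has the optimal order $e^{C/T}$. Unique continuation for pairs of weak solutions (Corollary~\ref{co:uc}) and local exact controllability (Theorem~\ref{th:exact}) follow.
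\item We prove local stabilization, and local stability and suboptimality of RHC, under \eqref{EA} alone (Theorems~\ref{th:stab} and \ref{th:rhc}). The actuators are those of \cite{AFS}, and their number is polynomial in $R$.
\item We extend the linear observability inequality to three dimensions, for coefficients in $L^\infty(L^3)\cap L^2(W^{1,3})$ (Theorem~\ref{th:3d}).
\end{itemize}

Our Carleman estimate, with large parameter $\tau$, absorbs coefficients of size $\tau^{-1/4}(\log\tau)^{-1/2}$ in $L^2(H^1)$. On most intervals of length about $1/\tau$, the reference has size $R\tau^{-1/2}$, which is smaller. The difficulty is to make the estimate valid on intervals this short, since the weights of \cite{FGIP} correspond to length $\tau^{-1/4}$. As in \cite{IPY}, we work with the vorticity and treat the wall by an estimate without spatial weight. Instead of estimating traces, we cut the vorticity off at distance $1/\tau$ from the wall. The energy identity shows that this layer carries little vorticity, and the skew-symmetric part of the conjugated heat operator absorbs the cutoff error without losing a power of $\tau$.

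\subsection{Organization of the Paper}

Section~\ref{se:pre} fixes notation and collects energy estimates. Section~\ref{se:obs} treats observability and exact controllability, and Section~\ref{se:rhc} treats RHC. Section~\ref{se:con} contains concluding remarks. The Carleman estimate is proved in Appendix~\ref{ap:A}, and the three-dimensional result in Appendix~\ref{ap:B}.

\section{Preliminaries}\label{se:pre}

\subsection{Notations and Functional Spaces}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, whatever the number of components. The spaces $H$ and $V$ are the closures of the solenoidal $C_c^\infty(\Omega)$ fields in $L^2$ and $H_0^1$, with $\|v\|_V=\|\nabla v\|$. The Leray projection is $\Pi$ and the Stokes operator is $\A$. For an interval $I$ we set
\[
W(I)=L^2(I;V)\cap H^1(I;V'),\qquad \mathcal E(I)=L^\infty(I;L^2)\cap L^2(I;H^1).
\]
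The norm of $L^p(I;L^q(\Omega))$ is $\|\cdot\|_{p,q}$, with $I$ clear from the context. Further, $x^\perp=(-x_2,x_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and $\curl z=\partial_1z_2-\partial_2z_1$. We often use
\begin{equation}\label{eq:lady}
\|g\|_{L^4}^2\le C\|g\|\|g\|_{H^1}\quad(g\in H^1),\qquad \|\nabla U\|^2=\|\diver U\|^2+\|\curl U\|^2\quad(U\in H^1_0).
\end{equation}
In particular $\mathcal E(I)\subset L^4(I\times\Omega)$. The constants $c,C,C_j$ and those implied by $\lesssim$ depend only on $\Omega$ and $\omega$.

As in \cite{AFS}, we divide $\omega$ into $d\times d$ congruent cells of diameter $h=\operatorname{diam}(\omega)/d$. The actuators $\Phi_1,\dots,\Phi_N$, $N=2d^2$, are the $L^2$-normalized indicator functions of the cells multiplied by the two coordinate vectors. They are orthonormal. The orthogonal projection $P_N$ onto their span takes cell averages. Every nonempty open set contains a rectangle, so the results that do not involve actuators hold for any such control region.

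\subsection{Translated system}

For a solenoidal $\hy\in\mathcal E(I)$, the difference $v=y-\hy$ satisfies
\begin{equation}\label{eq:tr}
\partial_tv+\A v+\B(\hy)v+\N(v)=f
\end{equation}
with $f=\Pi(1_\omega k)$. Here
\[
\langle\B(\hy)v,\phi\rangle=-\int_\Omega(\hy\otimes v+v\otimes\hy):\nabla\phi,\qquad \N(v)=\tfrac12\B(v)v .
\]
From now on $\hy$ may be any solenoidal field in the energy class; its equation is not needed. We call \eqref{eq:tr} without $\N(v)$ the \emph{Oseen system}.

\begin{proposition}\label{pr:wp}
Let $I$ be bounded and $f\in L^2(I;V')$. For each initial value in $H$, equation \eqref{eq:tr} has a unique solution $v\in W(I)$, and for $s\le t$ in $\bar I$,
\begin{equation}\label{eq:en}
\|v(t)\|^2+\int_s^t\|\nabla v\|^2\le\exp\Big(C\int_s^t\|\nabla\hy\|^2\Big)\Big(\|v(s)\|^2+2\int_s^t\|f\|_{V'}^2\Big).
\end{equation}
The same holds for the Oseen system.
\end{proposition}

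\begin{proof}
We have $\|\B(\hy)v\|_{V'}\le2\|\hy\|_{L^4}\|v\|_{L^4}$ and $\langle\N(v),v\rangle=0$. Moreover,
\[
|\langle\B(\hy)v,v\rangle|=|((v\cdot\nabla)\hy,v)|\le C\|\nabla\hy\|\|v\|\|\nabla v\|.
\]
Gronwall's inequality gives \eqref{eq:en}, and the Galerkin method gives existence as in \cite[Chapter III]{Tem}. The difference of two solutions $v_1,v_2$ solves the Oseen system with reference $\hy+(v_1+v_2)/2$ and zero data, so it vanishes.
\end{proof}

\subsection{Rotational form and duality}

We study linear systems of the form
\begin{equation}\label{eq:rot}
\partial_tq+\A q=\Pi\big((\curl q)\,a+bq\big),
\end{equation}
with a vector field $a\in\mathcal E(I)$ and a matrix field $b\in L^2(I\times\Omega)$. Weak solutions lie in $L^\infty(I;H)\cap L^2(I;V)\subset L^4(I\times\Omega)$, and $(\curl q)a+bq$ lies in the dual space $L^{4/3}(I\times\Omega)$. As usual, mollification in time then gives $q\in C(\bar I;H)$, the energy identity, and its polarized form. By \eqref{eq:lady} and Gronwall's inequality,
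\begin{equation}\label{eq:en2}
\|q(t)\|\le\exp\Big(C\int_s^t\big(\|a\|_{L^4}^4+\|b\|^2\big)\Big)\|q(s)\|,\qquad s\le t.
\end{equation}
The initial value problem in $H$ is uniquely solvable, again by the Galerkin method.

The adjoint Oseen system is $-\partial_tp+\A p=\Pi\big((\hy\cdot\nabla)p-(\nabla\hy)^\top p\big)$, where $((\nabla\hy)^\top p)_i=p\cdot\partial_i\hy$. We have the identities
\begin{align*}
(\hy\cdot\nabla)v+(v\cdot\nabla)\hy&=\nabla(\hy\cdot v)+(\curl v)\hy^\perp+(\curl\hy)v^\perp,\\
(\hy\cdot\nabla)p-(\nabla\hy)^\top p&=\nabla(\hy\cdot p)+(\curl p)\hy^\perp-2(\nabla\hy)^\top p .
\end{align*}
Hence the homogeneous Oseen system and, after time reversal, its adjoint are both of the form \eqref{eq:rot}, with
\begin{equation}\label{eq:ab}
a=\pm\hy^\perp,\qquad|b|\le2|\nabla\hy|.
\end{equation}

\begin{lemma}\label{le:dual}
Let $I=(t_0,t_1)$, and let $P$ be $P_N$ or multiplication by $1_\omega$. Suppose that, for some $K,\vartheta\ge0$, all adjoint solutions satisfy
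\[
\|p(t_0)\|\le K\|Pp\|_{2,2}+\vartheta\|p(t_1)\|.
\]
Then for each $\bar v\in H$ there is $k=Pk$ with $\|k\|_{2,2}\le K\|\bar v\|$ such that the Oseen solution with $v(t_0)=\bar v$ and force $\Pi k$ satisfies $\|v(t_1)\|\le\vartheta\|\bar v\|$.
\end{lemma}

\begin{proof}
Apply the Hahn--Banach theorem to the functional $(Pp,p(t_1))\mapsto(\bar v,p(t_0))$. It yields $k=Pk$ and $e\in H$ with $\|k\|_{2,2}\le K\|\bar v\|$, $\|e\|\le\vartheta\|\bar v\|$, and $(\bar v,p(t_0))+\int_I(k,p)=(e,p(t_1))$ for all $p$. The left side equals $(v(t_1),p(t_1))$, so $v(t_1)=e$.
\end{proof}

\section{Observability and exact controllability}\label{se:obs}

Fix an open disc $\omega_0$ with $\overline{\omega_0}\subset\omega$. There is $\eta\in C^\infty(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\partial\Omega$, and $\nabla\eta\ne0$ on $\overline\Omega\setminus\omega_0$; see \cite{FI} and \cite[Section 2.5]{Cor}. Put $m_0=1+\max\|D^2\eta\|$, and fix $\mu\ge1$ with $\mu|\nabla\eta|^2\ge2m_0+1$ on $\overline\Omega\setminus\omega_0$. Our weight is
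\[
\varphi=e^{\mu\eta}-1,
\]
extended to a function in $C_c^\infty(\R^2)$. In $\Omega$ it is comparable to the distance to $\partial\Omega$. The following estimate is the main tool of the paper.

\begin{proposition}\label{pr:car}
There are $\eps\in(0,1)$ and $\tau_*\ge e^4$, depending only on $\Omega$ and $\omega$, with the following property. Let $\tau\ge\tau_*$ and $h\tau\le\eps$. Let $\sigma\in C^1(\R)$ satisfy $|\sigma|\le\eps\tau^2$ and $|\sigma'|\le\eps\tau^3$. Let $a,b$ be bounded on $\R\times\Omega$ with
\begin{equation}\label{eq:kappa}
\kappa:=\|a\|_{4,4}+\tau^{1/4}\sqrt{\log\tau}\,\big(\|a\|_{L^2(\R;H^1)}+\|b\|_{2,2}\big)\le\eps .
\end{equation}
Suppose that $z\in L^2(\R;H^2\cap V)\cap H^1(\R;H)$ has compact support in time and solves
\[
\partial_tz+\A z+\sigma z=\Pi\big((\curl z)a+bz+f\big),\qquad f\in L^2(\R\times\Omega).
\]
Then
\begin{equation}\label{eq:car}
\|e^{\tau\varphi}z\|_{2,2}\le C\tau^{1/2}\|e^{\tau\varphi}P_Nz\|_{2,2}+C\tau^{-1}\|e^{\tau\varphi}f\|_{2,2}.
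\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{ap:A}.
\end{proof}

The constants do not depend on the suprema of $a$ and $b$. This lets us pass to coefficients that only satisfy
\begin{equation}\label{eq:CR}
\|a\|_{L^\infty(I;L^2)}\le R,\qquad\frac1{|I|}\int_I\big(\|a\|_{H^1}^2+\|b\|^2\big)\le R^2,\qquad R\ge2.
\end{equation}

\begin{proposition}\label{pr:short}
There are $L,C_0,C_1\ge1$, depending only on $\Omega$ and $\omega$, such that the following holds. Let $\tau\ge C_0R^4\log^2R$ and $h\tau\le\eps$. Let \eqref{eq:CR} hold on an interval $I=(t_0,t_1)$ of length $L/\tau$. Then every weak solution of \eqref{eq:rot} on $I$ satisfies
\begin{equation}\label{eq:short}
\|q(t_1)\|\le e^{C_1\tau}\|P_Nq\|_{L^2(I\times\omega)}+e^{-\tau}\|q(t_0)\|.
\end{equation}
\end{proposition}

\begin{proof}
Fix a smooth $g\ge0$ on $\R$ with $g=0$ on $[\frac25,\frac35]$ and $g=2+\max_{\overline\Omega}\varphi$ outside $(\frac15,\frac45)$. Fix $\chi_0\in C_c^\infty((0,1);[0,1])$ equal to one on $[\frac15,\frac45]$. Choose $L\ge1$ with $|g'|\le\eps L$ and $|g''|\le\eps L^2$.

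Extend $a,b$ by zero outside $I$. By \eqref{eq:lady} and \eqref{eq:CR},
\[
\kappa\lesssim R|I|^{1/4}+\tau^{1/4}\sqrt{\log\tau}\,R|I|^{1/2}\lesssim R\,(\tau^{-1}\log^2\tau)^{1/4}.
\]
So for $C_0$ large we have $\tau\ge\tau_*$ and $\kappa\le\eps$. In particular, \eqref{eq:en2} gives $\|q(t)\|\le C\|q(s)\|$ for $s\le t$ in $\bar I$.

Assume first that $a,b$ are bounded. Set $r=\tau(t-t_0)/L$ and $z=\chi_0(r)e^{-\tau g(r)}q$. By maximal regularity for the Stokes system, $z$ satisfies the hypotheses of Proposition~\ref{pr:car} with
\[
\sigma=\tau^2L^{-1}g'(r),\qquad f=\tau L^{-1}\chi_0'(r)e^{-\tau g(r)}q .
\]
We have $z=q$ on the middle fifth of $I$, and $e^{\tau\varphi}|f|\lesssim\tau e^{-2\tau}|q|$. Hence \eqref{eq:car} gives
\[
|I|^{1/2}\|q(t_1)\|\lesssim\tau^{1/2}e^{\tau\max_{\overline\Omega}\varphi}\|P_Nq\|_{L^2(I\times\omega)}+e^{-2\tau}|I|^{1/2}\|q(t_0)\|.
\]
After enlarging $C_0$, this is \eqref{eq:short}.

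In general, let $a_n,b_n$ be the componentwise truncations at height $n$. They still satisfy \eqref{eq:CR}. Let $q_n$ be the corresponding solutions with $q_n(t_0)=q(t_0)$. Then $q_n-q$ solves the truncated system with the additional force $(\curl q)(a_n-a)+(b_n-b)q$, which tends to zero in $L^{4/3}(I\times\Omega)$. The energy identity gives $q_n\to q$ in $C(\bar I;H)$, and \eqref{eq:short} passes to the limit.
\end{proof}

\begin{theorem}\label{th:obs}
Let $T>0$ and let \eqref{eq:CR} hold on $(0,T)$. Then every weak solution of \eqref{eq:rot} satisfies
\begin{equation}\label{eq:obs}
\|q(T)\|\le K\|q\|_{L^2((0,T)\times\omega)},\qquad K=\exp\Big(C\big(T^{-1}+(1+T)R^4\log^2R\big)\Big).
\end{equation}
\end{theorem}

\begin{proof}
We use the telescoping argument of \cite{Mil,PW}. By the weak type inequality for the maximal function, there is $t_*\in(0,T/2)$ with
\[
\int_{t_*}^{t_*+r}\big(\|a\|_{H^1}^2+\|b\|^2\big)\le CR^2r\qquad\text{for all }r\in(0,T/2].
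\]
For $\tau_0\ge2(C_1+2)L/T$ and $j\ge0$, define
\[
\tau_j=\Big(\frac{C_1+2}{C_1+1}\Big)^j\tau_0,\qquad s_j=t_*+\frac{(C_1+2)L}{\tau_j}.
\]
The interval $(s_{j+1},s_j)$ has length $L/\tau_j=(s_j-t_*)/(C_1+2)$. So \eqref{eq:CR} holds on it with $CR$ in place of $R$.

Take $\tau_0=C(T^{-1}+R^4\log^2R)$ with $C$ large. Apply Proposition~\ref{pr:short} on each of these intervals, each time with a partition of $\omega$ so fine that $h\tau_j\le\eps$. Since $\|P_Nq\|\le\|q\|_{L^2(\omega)}$, multiplying by $e^{-(C_1+1)\tau_j}$ gives
\[
e^{-(C_1+1)\tau_j}\|q(s_j)\|\le e^{-\tau_j}\|q\|_{L^2((0,T)\times\omega)}+e^{-(C_1+1)\tau_{j+1}}\|q(s_{j+1})\|.
\]
We sum over $j$ and use that $q$ is bounded in $H$. This gives $\|q(s_0)\|\lesssim e^{(C_1+1)\tau_0}\|q\|_{L^2((0,T)\times\omega)}$. Finally, $\|q(T)\|\le e^{CTR^4}\|q(s_0)\|$ by \eqref{eq:lady} and \eqref{eq:en2}.
\end{proof}

\begin{remark}
The order $T^{-1}$ is optimal if $\Omega\setminus\overline\omega\neq\emptyset$, already for $a=b=0$. Take $\psi,\chi\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\psi\ne0$ and $\chi=1$ near $\operatorname{supp}\psi$. With the heat flow of $\R^2$, the field $\nabla^\perp(\chi e^{t\Delta}\psi)$ vanishes on $\omega$ and solves the Stokes system up to a force $O(e^{-c/t})$. The Stokes solution with the same initial value therefore has $\|q\|_{L^2((0,T)\times\omega)}=O(e^{-c/T})$, while $\|q(T)\|\to\|\nabla\psi\|$ as $T\to0$.
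\end{remark}

For the next two results we use the condition
\begin{equation}\label{eq:BR}
\|\hy\|_{L^\infty((0,T);L^2)}\le R,\qquad\frac1T\int_0^T\|\hy\|_{H^1}^2\le R^2,\qquad R\ge2 .
\end{equation}
Every field in $\mathcal E((0,T))$ satisfies it for some $R$. By \eqref{eq:ab}, it implies \eqref{eq:CR} with $3R$. The letter $K$ denotes a constant of the form in \eqref{eq:obs}, possibly with a larger $C$.

\begin{corollary}\label{co:uc}
Let $y_1,y_2$ be weak solutions of the Navier--Stokes equations on $(0,T)$ with the same force and boundary values, both satisfying \eqref{eq:BR}. Then
\[
\|y_1(T)-y_2(T)\|\le K\|y_1-y_2\|_{L^2((0,T)\times\omega)} .
\]
If $y_1=y_2$ in $(0,T)\times\omega$, then $y_1=y_2$ in $(0,T)\times\Omega$.
\end{corollary}

\begin{proof}
The difference solves the homogeneous Oseen system with reference $(y_1+y_2)/2$. Apply Theorem~\ref{th:obs} on $(0,T)$, and for the last claim on each $(0,t)$.
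\end{proof}

\begin{theorem}\label{th:exact}
Let $T>0$, and let $\hy$ be solenoidal and satisfy \eqref{eq:BR}. For every $v_0\in H$ with $\|v_0\|\le K^{-1}$ there is $k\in L^2((0,T)\times\omega)$ with $\|k\|_{L^2}\le K\|v_0\|$ such that the solution of \eqref{eq:tr} with $f=\Pi(1_\omega k)$ and $v(0)=v_0$ satisfies $v(T)=0$.

In particular, if $\hy$ is a weak solution of the uncontrolled system and $y_0=\hy_0+v_0$, the solution of \eqref{eq:ns} satisfies $y(T)=\hy(T)$.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the set of $\tilde v\in W((0,T))$ with
\[
\|\tilde v\|_{\infty,2}+T^{-1/2}\|\tilde v\|_{L^2(H^1)}+\|\partial_t\tilde v\|_{L^2(V')}\le1 .
\]
It is convex, and it is compact in $L^2((0,T);H)$ by the Aubin--Lions lemma. For $\tilde v\in\mathcal C$, the field $\hy+\tilde v/2$ satisfies \eqref{eq:BR} with $2R$. Let $K_0$ be the corresponding constant of Theorem~\ref{th:obs} for the adjoint system.

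Let $\Psi(\tilde v)$ be the set of all $v\in W((0,T))$ such that
\[
\partial_tv+\A v+\B(\hy+\tilde v/2)v=\Pi(1_\omega k),\qquad v(0)=v_0,\qquad v(T)=0
\]
for some $k$ with $\|k\|_{L^2}\le K_0\|v_0\|$. This set is convex, and it is nonempty by Lemma~\ref{le:dual} with $\vartheta=0$. By \eqref{eq:en} and the equation, the sum defining $\mathcal C$ is at most
\[
C\big(1+T^{-1/2}+RT^{1/4}\big)e^{CTR^2}K_0\|v_0\|\le K\|v_0\|
\]
for $v\in\Psi(\tilde v)$. Thus $\Psi(\tilde v)\subset\mathcal C$.

The graph of $\Psi$ is closed. Indeed, let $\tilde v_n\to\tilde v$ and $v_n\to v$ in $L^2((0,T);H)$, with $v_n\in\Psi(\tilde v_n)$. Along a subsequence, the controls converge weakly in $L^2$ and $v_n$ converges weakly in $W((0,T))$. Also $\tilde v_n\otimes v_n\to\tilde v\otimes v$ in $L^1$. Hence $v\in\Psi(\tilde v)$.

The Kakutani--Fan--Glicksberg theorem gives $v\in\Psi(v)$. Since $\B(\hy+v/2)v=\B(\hy)v+\N(v)$, this $v$ solves \eqref{eq:tr}.
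\end{proof}

\section{Stabilizability of RHC}\label{se:rhc}

In this section $\hy$ is solenoidal and satisfies \eqref{EA}, and $v$ solves \eqref{eq:tr} with $f=\Pi\sum_iu_i\Phi_i$.

\begin{theorem}\label{th:stab}
There is $C_2$ with the following property. Let $\lambda\ge1$,
\[
N\ge C_2\big(\lambda+R^8\log^4R\big),\qquad K_\lambda=\exp\big(C_2(\lambda+R^4\log^2R)\big).
\]
For every $s\ge0$ and every $\bar v\in H$ with $\|\bar v\|\le K_\lambda^{-1}$, there is $u\in L^2((s,\infty);\R^N)$ such that the solution with $v(s)=\bar v$ satisfies
\begin{equation}\label{eq:stab}
\|v(t)\|+\|u\|_{L^2((t,t+1);\R^N)}\le K_\lambda e^{-\lambda(t-s)}\|\bar v\|\qquad(t\ge s).
\end{equation}
\end{theorem}

\begin{proof}
Let $C_3\ge L$ be large. Choose $\tau=nL$, with $n\in\mathbb N$, between $C_3(\sqrt\lambda+R^4\log^2R)$ and twice this number. Since $N=2d^2$, we have $h\tau\le\eps$ once $C_2$ is large in terms of $C_3$.

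Divide $(s,s+1)$ into $n$ intervals of length $L/\tau$. Call an interval \emph{good} if the mean of $\|\hy\|_{H^1}^2$ over it is at most $2R^2$. At least $n/2$ intervals are good.

On a good interval $I=(t_0,t_1)$, the adjoint coefficients satisfy \eqref{eq:CR} with $4R$, and $\int_I\|\nabla\hy\|^2\le1$. Proposition~\ref{pr:short} and Lemma~\ref{le:dual} give a control with $\|u\|_{L^2(I)}\le e^{C_1\tau}\|v(t_0)\|$ for which the Oseen solution $v_{\rm lin}$ starting from $v(t_0)$ satisfies $\|v_{\rm lin}(t_1)\|\le e^{-\tau}\|v(t_0)\|$. We use this control in \eqref{eq:tr}. By \eqref{eq:lady} and \eqref{eq:en},
\[
\|\N(v)\|_{L^2(I;V')}\le\|v\|_{L^4(I\times\Omega)}^2\lesssim e^{2C_1\tau}\|v(t_0)\|^2 .
\]
Applying \eqref{eq:en} to $v-v_{\rm lin}$, we get
\[
\|v(t_1)\|\le\big(e^{-\tau}+Ce^{2C_1\tau}\|v(t_0)\|\big)\|v(t_0)\|\le e^{-\tau/2}\|v(t_0)\|,
\]
provided that $\|v(t_0)\|\le e^{-(2C_1+1)\tau}$.

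On the other intervals we set $u=0$. By \eqref{eq:en}, they together increase $\|v\|$ by a factor of at most $e^{CR^2}$. So if $\|\bar v\|\le e^{-(2C_1+1)\tau-CR^2}$, the proviso holds at every grid point, and
\[
\|v(s+1)\|\le e^{CR^2-\tau^2/(4L)}\|\bar v\|\le e^{-\lambda}\|\bar v\|,\qquad \sup_{[s,s+1]}\|v\|+\|u\|_{L^2(s,s+1)}\le e^{C\tau}\|\bar v\|.
\]
Repeating the construction on successive unit intervals proves \eqref{eq:stab}.
\end{proof}

For $T\in(0,\infty]$ let $V_T(s,\bar v)=\inf_uJ_T(u;s,\bar v)$. For finite $T$ the infimum is attained. Indeed, the controls of a minimizing sequence are bounded in $L^2$, the states are bounded in $W((s,s+T))$, and we pass to the limit as in the proof of Theorem~\ref{th:exact}. So Algorithm 1 is well defined.

\begin{theorem}\label{th:rhc}
Assume \eqref{EA}, let $\beta,\delta>0$, and let $N\ge C_2(1+R^8\log^4R)$. There are positive numbers $T^*,r_*,\gamma,c_H,\lambda_*$, depending only on $\Omega,\omega,R,\beta,\delta$, such that the following holds. For every finite $T\ge T^*$ and every $v_0=y_0-\hy_0\in H$ with $\|v_0\|\le r_*$, Algorithm 1 satisfies
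\begin{equation}\label{eq:sub}
\alpha V_\infty(0,v_0)\le\alpha J_\infty(u_{rh};0,v_0)\le V_T(0,v_0)\le V_\infty(0,v_0),\qquad\alpha=1-\tfrac12e^{-(T-T^*)/(2\gamma)},
\end{equation}
and
\begin{equation}\label{eq:dec}
\|v_{rh}(t)\|^2\le c_He^{-\lambda_*t}\|v_0\|^2\qquad(t\ge0).
\end{equation}
\end{theorem}

\begin{proof}
We follow the relaxed dynamic programming method of \cite{Gru,RA,Azmi}, with a final-time estimate as in \cite{AKV,AFS}. Theorem~\ref{th:stab} with $\lambda=1$ gives $r>0$ and $\gamma\ge1$ such that
\begin{equation}\label{eq:P1}
V_{T'}(s,\bar v)\le\gamma\|\bar v\|^2\qquad\text{for all }T'\in(0,\infty],\ s\ge0,\ \|\bar v\|\le r .
\end{equation}
Averaging \eqref{eq:en} over initial times in $(t-\delta,t)$ gives $M=M(\Omega,R,\beta,\delta)\ge1$ such that every controlled trajectory satisfies
\begin{equation}\label{eq:P4}
\|v(t)\|^2\le M\int_{t-\delta}^t\ell .
\end{equation}
Set $T^*=2\delta+2\gamma\log(2\gamma^2M^2)$ and $r_*=r(\gamma M)^{-1/2}$.

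Let $(v,u)$ be optimal on $(s,s+T)$, and assume that $V_T(s,v(s))\le r^2/M$. Then $\|v\|\le r$ on $[s+\delta,s+T]$ by \eqref{eq:P4}. Put $j_0=\int_s^{s+\delta}\ell$ and $j(t)=\int_t^{s+T}\ell$. Tails of optimal pairs are optimal, so \eqref{eq:P1} gives
\[
j(t)\le\gamma\|v(t)\|^2\quad\text{on }[s+\delta,s+T],\qquad\text{and hence}\qquad j\le-2\gamma j'\quad\text{a.e. there.}
\]
Together with \eqref{eq:P4}, this yields $j(s+\delta)\le\gamma Mj_0$ and
\[
\gamma\|v(s+T)\|^2\le\gamma Mj(s+T-\delta)\le\gamma^2M^2e^{-(T-2\delta)/(2\gamma)}j_0=(1-\alpha)j_0 .
\]
We extend $u$ optimally to $(s+T,s+T+\delta)$ and use \eqref{eq:P1} once more:
\begin{equation}\label{eq:rdp}
V_T(s+\delta,v(s+\delta))\le j(s+\delta)+\gamma\|v(s+T)\|^2\le V_T(s,v(s))-\alpha j_0 .
\end{equation}

The assumption $V_T\le r^2/M$ holds at $s=0$ by \eqref{eq:P1}, and \eqref{eq:rdp} propagates it to all sampling times. Summing \eqref{eq:rdp} proves the middle inequality in \eqref{eq:sub}. The other two follow from the definitions.

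Since $V_T(s,v(s))\le(1+\gamma M)j_0$ and $\alpha\ge\frac12$, inequality \eqref{eq:rdp} also gives
\[
\int_{i\delta}^{(i+1)\delta}\ell\le V_T(i\delta,v_{rh}(i\delta))\le\Big(1-\frac1{2(1+\gamma M)}\Big)^i\gamma\|v_0\|^2 .
\]
Now \eqref{eq:dec} follows from \eqref{eq:P4} for $t\ge\delta$ and from \eqref{eq:en} for $t\le\delta$.
\end{proof}

\section{Concluding remarks}\label{se:con}

In two dimensions, local controllability and stabilization require no regularity of the reference beyond the energy class. The control cost, the radius of attraction and the number of actuators are all controlled by its energy and mean dissipation.

The control results are local, and we do not claim that the powers of $R$ are optimal. Theorem~\ref{th:rhc} concerns exact minimizers at the PDE level. It does not cover the reduced-order scheme or the outflow boundary condition used in the computations of \cite{AFS}. In three dimensions we prove only the linear statement.

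\appendix

\section{Proof of Proposition~\ref{pr:car}}\label{ap:A}

Throughout, $\tau$ is large, time ranges over $\R$, and functions on $\Omega$ are extended by zero. Implicit constants do not depend on $\tau$ or $\eps$. For $\mathcal O=\Omega$ or $\R^2$, let $H_\tau^{-1}(\mathcal O)$ be the dual of $H_0^1(\mathcal O)$ with the norm $\|\theta\|_{H^1_\tau}^2=\|\nabla\theta\|_{L^2}^2+\tau^2\|\theta\|_{L^2}^2$. We set
\begin{gather*}
\cP=e^{\tau\varphi}(\partial_t-\Delta+\sigma)e^{-\tau\varphi}=\mathcal S+\mathcal D,\\
\mathcal S=-\Delta-\tau^2|\nabla\varphi|^2+\sigma,\qquad\mathcal D=\partial_t+\mathcal M,\qquad\mathcal M=2\tau\nabla\varphi\cdot\nabla+\tau\Delta\varphi .
\end{gather*}
Since $w\mathcal Mw=\tau\diver(w^2\nabla\varphi)$, the operator $\mathcal M$ is skew-symmetric on $H_0^1$.

\subsection{Two estimates for the heat operator}

The first two terms in the next lemma are the classical estimate of \cite{FI}. The last term gains a factor $\tau^{1/2}$ at distance $1/\tau$ from the wall.

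\begin{lemma}\label{le:heat}
If $\eps$ is small, every $w\in L^2(\R;H^2\cap H_0^1)\cap H^1(\R;L^2)$ satisfies
\[
Y(w)\lesssim\|\cP w\|_{2,2}+\tau^{3/2}\|1_{\omega_0}w\|_{2,2},
\]
where
\[
Y(w)=\tau^{3/2}\|w\|_{2,2}+\tau^{1/2}\|\nabla w\|_{2,2}+\tau^{3/4}\|w\|_{\infty,2}+\tau^2\|e^{-\tau\varphi/2}w\|_{2,2}.
\]
\end{lemma}

\begin{proof}
Integration by parts gives
\begin{align*}
2\iint\mathcal Sw\,\mathcal Dw={}&4\tau\iint\big(D^2\varphi(\nabla w,\nabla w)+\tau^2D^2\varphi(\nabla\varphi,\nabla\varphi)w^2\big)\\
&-\iint(\sigma'+\tau\Delta^2\varphi)w^2-2\tau\int_\R\int_{\partial\Omega}\partial_n\varphi\,|\partial_nw|^2 .
\end{align*}
The boundary contribution is nonnegative because $\partial_n\varphi<0$. With $m=m_0\mu e^{\mu\eta}$ we also have
\[
\iint mw\,\mathcal Sw=\iint m|\nabla w|^2+\iint\big(m\sigma-\tau^2m|\nabla\varphi|^2-\tfrac12\Delta m\big)w^2 .
\]
Now $D^2\varphi=\mu e^{\mu\eta}(D^2\eta+\mu\nabla\eta\otimes\nabla\eta)$. By the choice of $m_0$ and $\mu$, it follows that $D^2\varphi+m\,\mathrm{Id}\ge\mathrm{Id}$ on $\overline\Omega$, and $D^2\varphi(\nabla\varphi,\nabla\varphi)-m|\nabla\varphi|^2\ge c$ on $\overline\Omega\setminus\omega_0$. Therefore
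\[
2\iint\mathcal Sw\,\mathcal Dw+4\tau\iint mw\,\mathcal Sw\ge4\tau\|\nabla w\|_{2,2}^2+(c\tau^3-C\eps\tau^3-C\tau)\|w\|_{2,2}^2-C\tau^3\|1_{\omega_0}w\|_{2,2}^2 .
\]
The second term on the left is at most $\|\mathcal Sw\|_{2,2}^2+C\tau^2\|w\|_{2,2}^2$. Expanding $\|\cP w\|_{2,2}^2$, we obtain
\[
\|\mathcal Dw\|_{2,2}+\tau^{1/2}\|\nabla w\|_{2,2}+\tau^{3/2}\|w\|_{2,2}\lesssim\|\cP w\|_{2,2}+\tau^{3/2}\|1_{\omega_0}w\|_{2,2}.
\]

Next, $\frac{d}{dt}\|w\|^2=2(\mathcal Dw,w)$, so $\|w\|_{\infty,2}^2\le2\|\mathcal Dw\|_{2,2}\|w\|_{2,2}$. This bounds the third term of $Y$. Finally,
\[
\iint e^{-\tau\varphi}w\,\mathcal Dw=\tau^2\iint|\nabla\varphi|^2e^{-\tau\varphi}w^2 .
\]
We have $|\nabla\varphi|\ge c$ outside $\omega_0$ and $\varphi\ge c$ in $\omega_0$. The Cauchy--Schwarz inequality then gives $\tau^2\|e^{-\tau\varphi/2}w\|_{2,2}\lesssim\|\mathcal Dw\|_{2,2}+\|w\|_{2,2}$.
\end{proof}

Rough sources are handled by a damped equation. Put $\Lambda=2+\max|\nabla\varphi|^2$. Then
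\[
\cP+\Lambda\tau^2=\partial_t-\Delta+\mathcal M+\rho,\qquad\tau^2\le\rho(t,x)\le C\tau^2 .
\]
We call a function $\Theta\ge0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\tau\|\Theta\|_{2,2}+\|\Theta\|_{L^2(\R;H^1)}+\|\Theta\|_{\infty,2}\le1 .
\end{equation}

\begin{lemma}\label{le:damp}
Let $G\in L^2(\R;H^{-1}(\Omega))$ have compact support in time. Suppose that $G_0\ge0$ satisfies $|\langle G(t),\theta\rangle|\le\int_\Omega G_0(t)(|\nabla\theta|+\tau|\theta|)$ for all $\theta\in H_0^1$. Let $w_1\in L^2(\R;H_0^1)$ be the solution of $(\cP+\Lambda\tau^2)w_1=G$ that vanishes before the support of $G$. Then
\[
\|w_1\|_{2,2}+\sup_t\|w_1(t)\|_{H_\tau^{-1}(\Omega)}\lesssim\sup_{\Theta\ \rm admissible}\iint G_0\Theta .
\]
\end{lemma}

\begin{proof}
Let $t_*\in\R$, $\theta_*\in H_0^1$ and $g\in L^2(\R\times\Omega)$, with $\|\theta_*\|_{H^1_\tau}+\|g\|_{2,2}\le1$. On $(-\infty,t_*)$, solve the Dirichlet problem
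\[
-\partial_t\theta-\Delta\theta-\mathcal M\theta+\rho\theta=g,\qquad\theta(t_*)=\theta_*.
\]
Testing with $\tau^2\theta$ gives $\tau\|\theta\|_{\infty,2}+\tau\|\nabla\theta\|_{2,2}+\tau^2\|\theta\|_{2,2}\lesssim1$. Hence $\|\partial_t\theta+\Delta\theta\|_{2,2}\lesssim1$. Testing with $-\Delta\theta$ and using elliptic regularity gives $\|\nabla\theta\|_{\infty,2}+\|\theta\|_{L^2(H^2)}\lesssim1$. So a fixed multiple of $1_{t<t_*}(|\nabla\theta|+\tau|\theta|)$ is admissible. The claim follows from
\[
(w_1(t_*),\theta_*)+\int_{-\infty}^{t_*}(w_1,g)=\int_{-\infty}^{t_*}\langle G,\theta\rangle.\qedhere
\]
\end{proof}

\subsection{Recovering the velocity from the vorticity}

\begin{lemma}\label{le:curl}
For $z\in V$ let $\zeta=\curl z$, $Z=e^{\tau\varphi}z$ and $w=e^{\tau\varphi}\zeta$. Then:
\begin{enumerate}
\item[\rm(a)] $\|z\|\lesssim\|\varphi\zeta\|+\|1_{\omega_0}z\|$.
\item[\rm(b)] $\tau^{1/2}\|Z\|\lesssim\|w\|+\tau^{1/2}\|1_{\omega_0}Z\|$.
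\item[\rm(c)] There is a linear operator $\K$ on $L^2(\R^2)$, independent of $z$, such that
\[
\|\K g\|_{L^4}^2\lesssim\|g\|_{H_\tau^{-1}(\R^2)}\|g\|_{L^2},\qquad\|Z-\K w\|_{L^\infty}\lesssim\sqrt{\log\tau}\,\|w\|+\tau^{1/2}\|Z\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $z=\nabla^\perp\psi$, where $\Delta\psi=\zeta$ and $\psi$ is constant on each component of $\partial\Omega$. Let $\psi_0\in H_0^1$ solve $\Delta\psi_0=\zeta$. Hardy's inequality gives
\[
\|\nabla\psi_0\|^2\le\|\varphi\zeta\|\,\|\psi_0/\varphi\|\lesssim\|\varphi\zeta\|\,\|\nabla\psi_0\| .
\]
The field $\nabla(\psi-\psi_0)$ belongs to a fixed finite-dimensional space of harmonic fields. By analyticity, the $L^2(\omega_0)$-norm is a norm on that space. This proves (a).

(b) Let $\cP_0=e^{\tau\varphi}(-\Delta)e^{-\tau\varphi}$. Since $\Delta z=\nabla^\perp\zeta$, we have $\|\cP_0Z\|_{H_\tau^{-1}(\Omega)}\lesssim\|w\|$. The solution $Z_1\in H_0^1$ of $(\cP_0+\Lambda\tau^2)Z_1=\cP_0Z$ thus satisfies $\tau\|Z_1\|\lesssim\|w\|$. The remainder $Z_2=Z-Z_1\in H^2\cap H_0^1$ solves $\cP_0Z_2=\Lambda\tau^2Z_1$.

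Apply Lemma~\ref{le:heat} with $\sigma=0$ to $\chi_0(t/n)Z_2(x)$, where $0\neq\chi_0\in C_c^\infty(\R)$. Divide by $\sqrt n$ and let $n\to\infty$. This gives $\tau^{3/2}\|Z_2\|\lesssim\tau\|w\|+\tau^{3/2}\|1_{\omega_0}Z_2\|$, and (b) follows.

(c) Let $\Gamma(x)=x^\perp/(2\pi|x|^2)$, so that $z=\Gamma*\zeta$. Let $j_\tau=\tau^2j(\tau\,\cdot)$, where $j$ is a radial mollifier supported in the unit disc. Set
\[
\Gamma_\tau=\Gamma-j_\tau*\Gamma,\qquad\K g=e^{\tau\varphi}\,\Gamma_\tau*(e^{-\tau\varphi}g).
\]
By the mean value property, $\Gamma_\tau$ is supported in $|x|\le1/\tau$. Its Fourier transform at frequency $\varkappa$ is $O((\tau+|\varkappa|)^{-1})$. Ladyzhenskaya's inequality on $\R^2$ therefore gives $\|\Gamma_\tau*g\|_{L^4}^2\lesssim\|g\|_{H_\tau^{-1}}\|g\|_{L^2}$.

To insert the weight, tile $\R^2$ by squares $Q$ with side $1/\tau$ and centers $x_Q$. Let $m_Q$ be the product of $e^{\tau(\varphi(x_Q)-\varphi)}$ with a cutoff that equals one on $3Q$ and is supported in $4Q$. We can arrange $|m_Q|+\tau^{-1}|\nabla m_Q|\lesssim1$. On $Q$ we have $|\K g|\lesssim|\Gamma_\tau*(m_Qg)|$. Hence
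\[
\|\K g\|_{L^4}^4\lesssim\sum_Q\|m_Qg\|_{H_\tau^{-1}}^2\|m_Qg\|_{L^2}^2\lesssim\|g\|_{H_\tau^{-1}}^2\|g\|_{L^2}^2 .
\]

For the second estimate we may assume, by density, that $z$ is smooth with compact support. Identify $\R^2$ with $\mathbb C$. Then $\bar\partial(z_1-iz_2)=-i\zeta/2$. For fixed $x$, the function $E_x(y)=\exp(2\tau\partial\varphi(x)(y-x))$ is holomorphic and has modulus $e^{\tau\nabla\varphi(x)\cdot(y-x)}$. By Taylor's formula,
\[
e^{\tau\varphi(x)}|E_x(y)|\lesssim e^{\tau\varphi(y)}\qquad\text{for }|y-x|\le\tau^{-1/2}.
\]
Apply the Cauchy--Pompeiu formula to $(z_1-iz_2)E_x$ times a cutoff that is supported in this disc and equals one on the disc of half the radius. The result is
\[
|Z(x)|\lesssim\int_{|y-x|<\tau^{-1/2}}\frac{|w(y)|}{|x-y|}\,dy+\tau^{1/2}\|Z\| .
\]
Now $Z-\K w=e^{\tau\varphi}(j_\tau*z)$ is bounded at $x$ by a constant times the mean of $|Z|$ over the disc of radius $1/\tau$ about $x$. Therefore
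\[
|(Z-\K w)(x)|\lesssim\int_{|y-x|<2}\frac{|w(y)|}{\tau^{-1}+|x-y|}\,dy+\tau^{1/2}\|Z\| .
\]
The kernel has $L^2$-norm $O(\sqrt{\log\tau})$, which proves (c).
\end{proof}

\subsection{The Carleman estimate}

Let $z$ be as in Proposition~\ref{pr:car}, and define $\zeta,Z,w$ as in Lemma~\ref{le:curl}. With $F=\zeta a+bz+f\in L^2(\R\times\Omega)$, the vorticity solves
\[
(\partial_t-\Delta+\sigma)\zeta=\curl F\quad\text{in }\R\times\Omega .
\]
Fix $\xi\in C_c^\infty(\omega;[0,1])$ with $\xi=1$ on $\omega_0$.

\medskip\noindent\textbf{Step 1: splitting the vorticity.} Let $\vartheta:\R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. On $\Omega$ set $\chi=\vartheta(\tau\varphi/2)$ and $\tilde\chi=\vartheta(\tau\varphi)$. Then $\tilde\chi\chi=\chi$, and $\chi=1$ on $\operatorname{supp}\xi$ for large $\tau$. Derivatives of order $j$ of these cutoffs are $O(\tau^j)$, and $e^{\tau\varphi}\le e^4$ on the support of $1-\chi$.

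The distribution $G=\cP(\chi w)$ belongs to $L^2(\R;H^{-1}(\Omega))$, and
\[
\langle G,\theta\rangle=-\int_\Omega F\cdot\nabla^\perp(e^{\tau\varphi}\chi\theta)+\int_\Omega\zeta\big(2\diver(e^{\tau\varphi}\theta\nabla\chi)-e^{\tau\varphi}\theta\Delta\chi\big).
\]
So Lemma~\ref{le:damp} applies with
\begin{equation}\label{eq:G0}
G_0=C\big(\tau|\zeta|+|a||w|+|b||Z|+e^{\tau\varphi}|f|\big).
\end{equation}
Let $w_1$ be the function in that lemma, and put $w_2=\chi w-w_1$. Then $\cP w_2=\Lambda\tau^2w_1$. By maximal regularity, $w_2$ belongs to the class of Lemma~\ref{le:heat}.

We shall bound the finite quantity $X=X_0+X_1+X_2$, where
\begin{gather*}
X_0=\|z\|_{\infty,2}+\|\nabla z\|_{2,2},\qquad X_1=\|w_1\|_{2,2}+\sup_t\|w_1(t)\|_{H_\tau^{-1}(\Omega)},\\
X_2=\tau^{1/2}\|\xi Z\|_{2,2}.
\end{gather*}
Split $w=w_r+w_s$ into the rough part $w_r=(1-\chi)w+\tilde\chi w_1$ and the smooth part $w_s=\tilde\chi w_2$. For $\theta\in H^1(\R^2)$ we have $\tilde\chi\theta\in H^1_0(\Omega)$ and $\|\tilde\chi\theta\|_{H^1_\tau}\lesssim\|\theta\|_{H^1_\tau}$. Since $z$ has zero trace, we also have
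\[
\Big|\int_\Omega(1-\chi)w\,\theta\Big|=\Big|\int_\Omega z\cdot\nabla^\perp\big((1-\chi)e^{\tau\varphi}\theta\big)\Big|\lesssim\|z\|\,\|\theta\|_{H^1_\tau}.
\]
Consequently
\begin{equation}\label{eq:wr}
\|w_r\|_{2,2}+\sup_t\|w_r(t)\|_{H_\tau^{-1}(\R^2)}\lesssim X .
\end{equation}

\medskip\noindent\textbf{Step 2: the smooth part.} Write $Y=Y(w_2)$. Integration by parts gives
\[
\Big|\iint\xi^2w_2w\Big|=\Big|\iint z\cdot\nabla^\perp(\xi^2e^{\tau\varphi}w_2)\Big|\lesssim\|\xi Z\|_{2,2}\big(\tau\|w_2\|_{2,2}+\|\nabla w_2\|_{2,2}\big)\lesssim\tau^{-1}X_2Y .
\]
On $\operatorname{supp}\xi$ we have $w_2=w-w_1$, so $\|\xi w_2\|_{2,2}^2\lesssim\tau^{-1}X_2Y+X_1^2$. Lemma~\ref{le:heat} now gives $Y^2\lesssim\tau^4X_1^2+\tau^2X_2Y$, and hence $Y\lesssim\tau^2X$. With \eqref{eq:wr} and Lemma~\ref{le:curl}(b), this yields
\begin{equation}\label{eq:ws}
\|w_s\|_{\infty,2}\lesssim\tau^{5/4}X,\qquad\|e^{-\tau\varphi/2}w\|_{2,2}\lesssim X,\qquad\|w\|_{2,2}\lesssim\tau^{1/2}X,\qquad\|Z\|_{2,2}\lesssim X .
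\end{equation}

\medskip\noindent\textbf{Step 3: the estimate at the wall.} We have $\tau\varphi|\zeta|\le2e^{-\tau\varphi/2}|w|$ in $\Omega$, and $\tau|z|\lesssim|Z|$ in $\omega_0$. So Lemma~\ref{le:curl}(a) and \eqref{eq:ws} give
\[
\tau\|z\|_{2,2}\lesssim X .
\]
Now test the equation of $z$ with $z$, without any weight. Since $\|z\|_{4,4}\lesssim X_0$, we obtain
\[
X_0^2\lesssim\eps\tau^2\|z\|_{2,2}^2+\big(\|a\|_{4,4}+\|b\|_{2,2}\big)X_0^2+\|f\|_{2,2}\|z\|_{2,2}\lesssim\eps X^2+\tau^{-1}\|f\|_{2,2}X .
\]
Thus
\begin{equation}\label{eq:X0}
X_0\lesssim\eps^{1/2}X+\eps^{-1/2}\tau^{-1}\|f\|_{2,2}.
\end{equation}

\medskip\noindent\textbf{Step 4: the lower-order terms.} Let $\Theta$ be admissible. By \eqref{eq:lady} and \eqref{eq:adm}, $\|\Theta\|_{4,4}\lesssim1$ and $\|\Theta\|_{2,4}\lesssim\tau^{-1/2}$. First,
\[
\iint|a||w_r|\Theta\le\|a\|_{4,4}\|w_r\|_{2,2}\|\Theta\|_{4,4}\lesssim\kappa X .
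\]
Next let $p=\log\tau\ge4$ and $1/p+1/\tilde p=1/2$. Interpolation between $L^2$ and $L^4$ gives $\|\Theta\|_{2,\tilde p}\lesssim\tau^{-1+2/p}\lesssim\tau^{-1}$. By Trudinger's inequality $\|a\|_{L^p}\lesssim\sqrt p\,\|a\|_{H^1}$,
\[
\iint|a||w_s|\Theta\le\|a\|_{2,p}\|w_s\|_{\infty,2}\|\Theta\|_{2,\tilde p}\lesssim\tau^{1/4}\sqrt{\log\tau}\,\|a\|_{L^2(H^1)}X\le\kappa X .
\]

For the term with $b$, write $Z=\K w_r+\K w_s+(Z-\K w)$. Lemma~\ref{le:curl}(c) and \eqref{eq:wr} give $\|\K w_r\|_{4,4}\lesssim X$. Since $\|g\|_{H_\tau^{-1}}\le\tau^{-1}\|g\|_{L^2}$, the same lemma and \eqref{eq:ws} give $\|\K w_s\|_{\infty,4}\lesssim\tau^{3/4}X$. Hence
\[
\iint|b|\big(|\K w_r|+|\K w_s|\big)\Theta\lesssim\|b\|_{2,2}\big(\|\Theta\|_{4,4}+\tau^{3/4}\|\Theta\|_{2,4}\big)X\lesssim\kappa X .
\]
By Lemma~\ref{le:curl}(b) and (c), at each time
\[
\|Z-\K w\|_{L^\infty}\lesssim\sqrt{\log\tau}\,\big(\|w_r\|+\tau^{1/2}\|\xi Z\|+\|w_s\|\big).
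\]
We estimate the first two terms in $L^2$ of time and the third in $L^\infty$ of time:
\[
\iint|b||Z-\K w|\Theta\lesssim\sqrt{\log\tau}\,\|b\|_{2,2}\big(\|\Theta\|_{\infty,2}+\tau^{5/4}\|\Theta\|_{2,2}\big)X\lesssim\kappa X .
\]
The two remaining terms of \eqref{eq:G0} are bounded using $\|\Theta\|_{2,2}\le\tau^{-1}$. Since $\kappa\le\eps$, Lemma~\ref{le:damp} gives
\begin{equation}\label{eq:X1}
X_1\lesssim X_0+\eps X+\tau^{-1}\|e^{\tau\varphi}f\|_{2,2}.
\end{equation}

\medskip\noindent\textbf{Step 5: cell averages and absorption.} Apply the identity in \eqref{eq:lady} to $\xi Z$ and to $Z$. By \eqref{eq:ws},
\begin{align*}
\|\xi e^{\tau\varphi}\nabla z\|_{2,2}&\lesssim\|w\|_{2,2}+\tau\|\xi Z\|_{2,2}+\|Z\|_{2,2}\lesssim\tau^{1/2}X,\\
\|e^{\tau\varphi}\nabla z\|_{2,2}&\lesssim\|w\|_{2,2}+\tau\|Z\|_{2,2}\lesssim\tau X .
\end{align*}
On each cell, $e^{\tau\varphi}$ varies by a bounded factor because $h\tau\le1$, and $\xi$ varies by $O(h)$. The Poincar\'e inequality on the cells therefore gives
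\[
\tau^{1/2}\|\xi e^{\tau\varphi}(z-P_Nz)\|_{2,2}\lesssim\tau^{1/2}h\,\|(\xi+h)e^{\tau\varphi}\nabla z\|_{2,2}\lesssim h\tau X .
\]
Hence
\begin{equation}\label{eq:X2}
X_2\lesssim\tau^{1/2}\|e^{\tau\varphi}P_Nz\|_{2,2}+\eps X .
\end{equation}
Combining \eqref{eq:X0}, \eqref{eq:X1} and \eqref{eq:X2}, we arrive at
\[
X\le C\eps^{1/2}X+C\tau^{1/2}\|e^{\tau\varphi}P_Nz\|_{2,2}+C\eps^{-1/2}\tau^{-1}\|e^{\tau\varphi}f\|_{2,2}.
\]
Fix $\eps$ so small that Lemma~\ref{le:heat} holds and $C\eps^{1/2}\le\frac12$. Since $\|Z\|_{2,2}\lesssim X$, estimate \eqref{eq:car} follows.\qed

\section{Observability in three dimensions}\label{ap:B}

In this appendix $\Omega\subset\R^3$ is smooth, bounded and connected, and $\omega\subset\Omega$ is open and nonempty. The homogeneous Oseen system and its time-reversed adjoint now have the form
\begin{equation}\label{eq:rot3}
\partial_tq+\A q=\Pi(a\times\curl q+bq),
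\end{equation}
with $a=\pm\hy$ and $|b|\le2|\nabla\hy|$.

\begin{theorem}\label{th:3d}
Let $T>0$, $R\ge2$, $\|a\|_{L^\infty((0,T);L^3)}\le R$ and $\frac1T\int_0^T(\|a\|_{W^{1,3}}^2+\|b\|_{L^3}^2)\le R^2$. Then every solution $q\in L^\infty((0,T);H)\cap L^2((0,T);V)$ of \eqref{eq:rot3} satisfies
\[
\|q(T)\|\le\exp\Big(C\big(T^{-1}+(1+T)R^{12}\big)\Big)\|q\|_{L^2((0,T)\times\omega)} .
\]
\end{theorem}

\begin{proof}
Shrink $\omega$ to a box, divide it into congruent cells, and replace \eqref{eq:kappa} by
\[
\kappa:=\|a\|_{4,6}+\tau^{5/12}\big(\|a\|_{L^2(W^{1,3})}+\|b\|_{2,3}\big)\le\eps .
\]
Lemmas~\ref{le:heat}, \ref{le:damp} and \ref{le:curl}(b), and Steps 1, 2 and 5, apply componentwise, with $\curl$ in place of $-\nabla^\perp$. The dimension enters in four places.

\emph{Energy estimates.} Weak solutions lie in $L^4(L^3)$, and $a\times\curl q+bq$ lies in the dual space $L^{4/3}(L^{3/2})$. So the energy identity holds, and \eqref{eq:en2} holds with $\|a\|_{L^6}^4+\|b\|_{L^3}^2$ in the exponent. In Step 3 the lower-order terms are bounded by $C(\|a\|_{4,6}+\|b\|_{2,3})X_0^2$.

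\emph{Lemma~\ref{le:curl}(a).} The curl-free fields in $H$ form a finite-dimensional space $\mathcal H$ of harmonic fields, and $\curl$ maps $H_0^1(\Omega;\R^3)$ onto the orthogonal complement of $\mathcal H$ in $H$; see \cite[Section 3]{ABDG}. By the open mapping theorem, $z=z_{\mathcal H}+\curl\psi$ with $z_{\mathcal H}\in\mathcal H$ and $\|\psi\|_{H_0^1}\lesssim\|\curl\psi\|$. Hardy's inequality gives $\|\curl\psi\|^2=(\zeta,\psi)\lesssim\|\varphi\zeta\|\|\curl\psi\|$, and we conclude as before.

\emph{Lemma~\ref{le:curl}(c) and Step 4.} We use instead the bound
\begin{equation}\label{eq:L6}
\|Z\|_{L^6}\lesssim\tau^{1/6}\big(\|w\|+\tau^{1/2}\|Z\|\big).
\end{equation}
To prove it, take a partition of unity $(\psi_Q)$ at scale $\tau^{-1/2}$, and put $U=\psi_QZ$ and $e=\tau\nabla\varphi(x_Q)$. The fields $(\nabla-e)\times U$ and $(\nabla-e)\cdot U$ have $L^2$-norm $O(n_Q)$, where $n_Q$ is the $L^2$-norm of $|w|+\tau^{1/2}|Z|$ on $\operatorname{supp}\psi_Q$. For a frequency $\varkappa$ let $\varsigma=\varkappa+ie$. Then
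\[
(\varsigma\cdot\varsigma)\hat U=\varsigma(\varsigma\cdot\hat U)-\varsigma\times(\varsigma\times\hat U).
\]
So $\|(m+\tau^{1/2})\hat U\|_{L^2}\lesssim n_Q$, where $m(\varkappa)=\big||\varkappa|^2-|e|^2+2i\varkappa\cdot e\big|/(|\varkappa|+|e|)$.

For $|\varkappa|\ge2|e|$ we have $m\ge|\varkappa|/2$, and Sobolev's inequality bounds this part of $U$ by $Cn_Q$ in $L^6$. For $|\varkappa|\le2|e|$, the function $m$ is at least a constant times the distance to the circle $\{|\varkappa|=|e|,\ \varkappa\cdot e=0\}$. Hence
\[
\int_{|\varkappa|\le2|e|}(m+\tau^{1/2})^{-3}\,d\varkappa\lesssim|e|\tau^{-1/2}\lesssim\tau^{1/2}.
\]
The H\"older and Hausdorff--Young inequalities give $\|U\|_{L^6}\lesssim\tau^{1/6}n_Q$. Summing over $Q$ proves \eqref{eq:L6}.

An admissible $\Theta$ now satisfies $\|\Theta\|_{4,3}\lesssim1$ and $\|\Theta\|_{2,9/4}\lesssim\tau^{-5/6}$. By \eqref{eq:wr}, \eqref{eq:ws}, \eqref{eq:L6} and Lemma~\ref{le:curl}(b),
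\begin{align*}
\iint|a||w|\Theta&\le\|a\|_{4,6}\|w_r\|_{2,2}\|\Theta\|_{4,3}+\|a\|_{2,18}\|w_s\|_{\infty,2}\|\Theta\|_{2,9/4}\lesssim\kappa X,\\
\iint|b||Z|\Theta&\lesssim\tau^{1/6}\|b\|_{2,3}\big(\|\Theta\|_{\infty,2}+\tau^{5/4}\|\Theta\|_{2,2}\big)X\lesssim\kappa X .
\end{align*}
This gives \eqref{eq:X1}, and Proposition~\ref{pr:car} follows.

\emph{Choice of $\tau$.} We have $\|a\|_{L^6}^2\lesssim\|a\|_{L^3}\|a\|_{W^{1,3}}$. So on an interval of length $L/\tau$ on which the bounds of the theorem hold, $\kappa\lesssim R\tau^{-1/12}$. Proposition~\ref{pr:short} therefore holds for $\tau\ge C_0R^{12}$, and the proof of Theorem~\ref{th:obs} applies with $\tau_0=C(T^{-1}+R^{12})$.
\end{proof}

\end{document}
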